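\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\DS}{\Delta(\mcs)}
\newcommand{\DA}{\Delta(\mca)}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\proj}{\operatorname{proj}}

\title{Stationary Robust Mean-Field Equilibria\\ from a Single Continuous Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust mean-field games describe large populations of agents who plan against the worst transition model in an uncertainty set. \citet{wang} proved that every finite, discounted game of this kind has a stationary equilibrium, provided that the uncertainty sets are convex and compact and the data depend continuously on the population. That proof develops robust dynamic programming, establishes continuity of the optimal value, and applies Kakutani's theorem to a product of three correspondences. We give a one-page proof of the same theorem under the same assumptions. It applies Brouwer's theorem once, to an explicit map that moves the population, a value vector, the policy and the kernel by one step each. A telescoping sum shows that every fixed point is an equilibrium. No contraction argument, regularity of optimal values, or set-valued fixed-point theorem is needed.
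\end{abstract}

\section{Introduction}

Mean-field games (MFGs) \citep{huang,lasry} make large multi-agent systems tractable by letting one representative agent respond to the distribution of all the others. When the transition model is known only approximately, the agent can protect itself by maximizing its worst-case reward over a set of plausible models \citep{iyengar,nilim}. An equilibrium must then reconcile three objects: a robustly optimal policy, a worst-case kernel, and a population that the two leave invariant.

The main theorem of \citet[Theorem~1]{wang} states that such an equilibrium exists in the stationary discounted setting. Its proof first solves the agent's robust control problem at \emph{every} population, using three contractive Bellman operators and their monotonicity. It then uses Berge's theorem to show that the optimal value varies continuously with the population. Finally, it checks that the optimal policies, the worst-case kernels and the invariant distributions each form a correspondence with closed graph and nonempty compact convex values, so that Kakutani's theorem applies. The theorem itself, however, asks for optimality at only \emph{one} population. This suggests a question:

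\smallskip
\noindent\textit{Can an equilibrium be obtained without first solving the robust control problem?}
\smallskip

We show that it can. The argument has two parts.

\textbf{One continuous map.} We treat the value vector as an unknown alongside the population, the policy and the kernel. The population and the value vector are updated by polynomial expressions in the unknowns and the rewards. The policy takes one projected ascent step, and the kernel takes one projected descent step. The only continuity statement that needs proof concerns the nearest point in a moving convex set.

\textbf{Verification at the fixed point.} A projected step stays in place only at an optimizer. A fixed point therefore satisfies a pair of one-step inequalities, and summing them along a trajectory shows that the policy and the kernel form a saddle point. This gives robust optimality and worst-case attainment together.

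Appendix~\ref{app:proof} contains the entire proof. It replaces the five lemmas and the dynamic programming proposition used by \citet{wang} with one elementary lemma on projections. Brouwer's theorem is the only result it quotes.

\section{Related Work}

\textbf{Mean-field games with and without model uncertainty.}
Stationary equilibria of large anonymous dynamic games go back to \citet{jr}. A finite-state treatment through Kakutani's theorem, in continuous time, is given by \citet{neumann}. Under model uncertainty, \citet{langner} prove existence over a finite horizon, and \citet{liang} study a different equilibrium notion in which strategies depend on the realized population. The model and the existence theorem considered here are those of \citet{wang}, whose proof is the only earlier one we know. The one-step population update also appears in the algorithm of that paper, where it is paired with an exact best response and analyzed under a contraction assumption.

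\textbf{Value vectors as fixed-point variables.}
For discounted stochastic games, \citet{takahashi} used a correspondence on pairs of value vectors and stationary strategies. We borrow this choice of variables. \citet[Section~4.3]{fixp} turn Takahashi's correspondence into a Brouwer map on an enlarged domain in order to prove a complexity result. Among the constructions we know, theirs is the closest in spirit to ours. Neither work involves a population or uncertain transitions.

\textbf{Projections in place of best responses.}
Proving existence through a continuous improvement step is an idea of \citet{nash}. The projected step is standard for variational inequalities \citep{eaves}, including those with moving constraint sets \citep{chanpang}. For linear payoffs it is a quadratically penalized response, the device by which \citet{geanakoplos} avoids Kakutani's theorem. Lemma~\ref{lem:proj} belongs to this literature, and our telescoping sum is the usual verification identity for Markov decision processes (see, e.g., \citealp{kakade}). Our contribution is to combine these known tools so that the robust dynamic programming theory drops out of the existence proof.

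\section{Preliminaries}

A robust MFG consists of state and action spaces $\mcs$ and $\mca$, a discount factor $\gamma\in(0,1)$, a reward $r(s,a,s',\mu)$, and uncertainty sets $\PP(s,a,\mu)\subseteq\DS$. Here $\mu\in\DS$ is the population, and $\Delta(\cdot)$ denotes the probability simplex.

A \emph{policy} is a family $\pi=(\pi_s)\in\DA^{\mcs}$, and a \emph{kernel} is a family $p=(p_{s,a})\in\DS^{\mcs\times\mca}$. We write $p\in\PP(\mu)$ if $p_{s,a}\in\PP(s,a,\mu)$ for all $(s,a)$. Along the chain $a_t\sim\pi_{s_t}$, $s_{t+1}\sim p_{s_t,a_t}$, put
\[
J_\mu(s;\pi,p):=\E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t,s_{t+1},\mu)\,\Big|\,s_0=s\Big].
\]
The payoff from the initial distribution $\mu$ and the robust value are
\[
J_\mu(\pi,p):=\sum_s\mu(s)J_\mu(s;\pi,p),
\qquad
V_\mu:=\sup_\pi\inf_{p\in\PP(\mu)}J_\mu(\pi,p).
\]

\begin{definition}[Stationary robust mean-field equilibrium]\label{def:mfe}
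A population $\mu^\star$, a policy $\pi^\star$ and a kernel $p^\star\in\PP(\mu^\star)$ form a stationary robust mean-field equilibrium (MFE) when the following hold.\footnote{In \citet{wang} the kernel formally has a population argument, but only its value at $\mu^\star$ enters the definition. To match that format, take $p^\star(\cdot\mid s,a,\nu)$ to be the point of $\PP(s,a,\nu)$ nearest to $p^\star_{s,a}$.}
\begin{enumerate}[label=(\roman*)]
\item \textbf{Robust optimality:} $\inf_{p\in\PP(\mu^\star)}J_{\mu^\star}(\pi^\star,p)=V_{\mu^\star}$.
\item \textbf{Worst-case kernel:} $J_{\mu^\star}(\pi^\star,p^\star)=V_{\mu^\star}$.
\item \textbf{Consistency:} $\mu^\star=\sum_{s,a}\mu^\star(s)\,\pi^\star_s(a)\,p^\star_{s,a}$.
\end{enumerate}
\end{definition}

\section{Solvability of Robust MFGs}

We work under exactly the hypotheses of \citet[Assumption~1]{wang}.

\begin{assumption}\label{ass:main}
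(1) The sets $\mcs$ and $\mca$ are finite. (2) Each $\PP(s,a,\mu)$ is nonempty, compact and convex, and each map $C=\PP(s,a,\cdot)$ has the following two properties whenever $\mu_n\to\mu$:
\begin{enumerate}[label=(\alph*)]
\item \textbf{Closed graph:} if $y_n\in C(\mu_n)$ and $y_n\to y$, then $y\in C(\mu)$.
\item \textbf{Lower hemicontinuity:} every $w\in C(\mu)$ is a limit of points $w_n\in C(\mu_n)$.
\end{enumerate}
(3) The reward is bounded and depends continuously on $\mu$.
\end{assumption}

\begin{theorem}[Existence of a stationary robust MFE]\label{thm:main}
Every robust MFG satisfying Assumption~\ref{ass:main} has a stationary robust MFE $(\mu^\star,\pi^\star,p^\star)$. It can be chosen so that, for some $v^\star\in\R^{\mcs}$,
\begin{equation}\label{eq:saddle}
J_{\mu^\star}(s;\pi,p^\star)\ \le\ v^\star(s)\ \le\ J_{\mu^\star}(s;\pi^\star,p)
\end{equation}
for all states $s$, all policies $\pi$ and all kernels $p\in\PP(\mu^\star)$.
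\end{theorem}

The first assertion is Theorem~1 of \citet{wang}. The second says that $(\pi^\star,p^\star)$ is a saddle point from every initial state, including states that carry no population. The equilibrium constructed in that paper also has this property, so the shorter proof gives up nothing in its conclusion.

\begin{remark}
Any proof of Theorem~\ref{thm:main} also proves Brouwer's theorem for the simplex. Given a continuous $f:\DS\to\DS$, take $r=0$ and $\PP(s,a,\mu)=\{f(\mu)\}$. Consistency then reads $\mu^\star=f(\mu^\star)$. Thus the one result we quote is already needed in games with no decisions and no uncertainty.
\end{remark}

\section{Conclusion}

We proved the existence of stationary robust MFEs from one application of Brouwer's theorem and a telescoping sum. The saving comes from updating all four unknowns together, so that optimality has to be checked only at the fixed point. The argument concerns existence, and we make no claim that iterating the map converges.

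\appendix

\section{Existence of a stationary robust MFE}\label{app:proof}

We use Brouwer's theorem \citep{brouwer} in its usual form: \emph{a continuous map from a nonempty compact convex subset of $\R^d$ to itself has a fixed point.} For a nonempty compact convex set $C\subseteq\R^d$, let $\proj_C(z)$ be the unique point of $C$ nearest to $z$ in the Euclidean norm.

Put $M:=\|r\|_\infty/(1-\gamma)$ and
\[
X:=\DS\times[-M,M]^{\mcs}\times\DA^{\mcs}\times\DS^{\mcs\times\mca}.
\]
To a point $(\mu,v,\pi,p)\in X$ attach the one-step payoff vectors $c_{s,a}\in\R^{\mcs}$ and $q_s\in\R^{\mca}$ given by
\[
c_{s,a}(s'):=r(s,a,s',\mu)+\gamma v(s'),
\qquad
q_s(a):=\ip{p_{s,a}}{c_{s,a}}.
\]
Define $G(\mu,v,\pi,p):=(\mu^+,v^+,\pi^+,p^+)$ by
\begin{equation}\label{eq:map}
\begin{aligned}
\mu^+&:=\sum_{s,a}\mu(s)\,\pi_s(a)\,p_{s,a},
&\qquad
\pi^+_s&:=\proj_{\DA}(\pi_s+q_s),\\
v^+(s)&:=\ip{\pi_s}{q_s},
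&
p^+_{s,a}&:=\proj_{\PP(s,a,\mu)}(p_{s,a}-c_{s,a}).
\end{aligned}
\end{equation}

\subsection{Preparatory lemma}

\begin{lemma}[Projections]\label{lem:proj}
Let $C$ and $C(\mu)$, $\mu\in\DS$, be nonempty compact convex subsets of a fixed compact set in $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item If $y=\proj_C(y+g)$, then $\ip{w}{g}\le\ip{y}{g}$ for all $w\in C$.
\item If $C(\cdot)$ has properties (a) and (b) of Assumption~\ref{ass:main}, then $(\mu,z)\mapsto\proj_{C(\mu)}(z)$ is continuous.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t\in(0,1]$ the point $y+t(w-y)$ lies in $C$, so $\|g\|^2\le\|g-t(w-y)\|^2$. Hence $2\ip{w-y}{g}\le t\|w-y\|^2$. Let $t\downarrow0$.

(ii) Let $(\mu_n,z_n)\to(\mu,z)$ and $y_n:=\proj_{C(\mu_n)}(z_n)$. By compactness, it suffices to show that every subsequential limit $y$ of $(y_n)$ equals $\proj_{C(\mu)}(z)$. By (a), $y\in C(\mu)$. Given $w\in C(\mu)$, use (b) to choose $w_n\in C(\mu_n)$ with $w_n\to w$. Then $\|z_n-y_n\|\le\|z_n-w_n\|$, and in the limit $\|z-y\|\le\|z-w\|$.
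\end{proof}

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: $G$ has a fixed point.}
The set $X$ is nonempty, compact and convex. The entries of $c_{s,a}$ have absolute value at most $\|r\|_\infty+\gamma M=M$, and $v^+(s)$ is an average of such entries. The other components in \eqref{eq:map} are probability vectors. Thus $G$ maps $X$ to itself. It is continuous by the continuity of $r$ and by Lemma~\ref{lem:proj}(ii), applied to $\PP(s,a,\cdot)$ and to the constant family $\DA$.

Brouwer's theorem gives a fixed point $(\mu^\star,v^\star,\pi^\star,p^\star)$. Denote its payoff vectors by $c^\star$ and $q^\star$. The equation for $\mu$ is the consistency condition, Definition~\ref{def:mfe}(iii), and the equation for $p$ shows that $p^\star\in\PP(\mu^\star)$.

\smallskip
\textbf{Step 2: one-step inequalities.}
Fix a policy $\pi$ and a kernel $p\in\PP(\mu^\star)$. Lemma~\ref{lem:proj}(i), with $g=q^\star_s$ and with $g=-c^\star_{s,a}$, gives
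\begin{equation}\label{eq:greedy}
\ip{\pi_s}{q^\star_s}\le\ip{\pi^\star_s}{q^\star_s},
\qquad
q^\star_s(a)=\ip{p^\star_{s,a}}{c^\star_{s,a}}\le\ip{p_{s,a}}{c^\star_{s,a}}.
\end{equation}
Since $v^\star(s)=\ip{\pi^\star_s}{q^\star_s}$, it follows that for every $s$,
\begin{equation}\label{eq:onestep}
\sum_a\pi_s(a)\ip{p^\star_{s,a}}{c^\star_{s,a}}
\ \le\ v^\star(s)\ \le\
\sum_a\pi^\star_s(a)\ip{p_{s,a}}{c^\star_{s,a}}.
\end{equation}

\smallskip
\textbf{Step 3: summing over time.}
Run the chain of $(\pi,p)$ from $s_0=s$, and put
\[
D_t:=r(s_t,a_t,s_{t+1},\mu^\star)+\gamma v^\star(s_{t+1})-v^\star(s_t).
\]
The $v^\star$ terms in $\sum_t\gamma^tD_t$ telescope, and $r$ and $v^\star$ are bounded. Hence
\[
J_{\mu^\star}(s;\pi,p)-v^\star(s)=\sum_{t\ge0}\gamma^t\,\E[D_t],
\qquad\text{where}\qquad
\E[D_t\mid s_t]=\sum_a\pi_{s_t}(a)\ip{p_{s_t,a}}{c^\star_{s_t,a}}-v^\star(s_t).
\]
By \eqref{eq:onestep}, every term is nonpositive when $p=p^\star$ and nonnegative when $\pi=\pi^\star$. This proves \eqref{eq:saddle}.

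Averaging \eqref{eq:saddle} over $s\sim\mu^\star$ gives $J_{\mu^\star}(\pi^\star,p^\star)=\ip{\mu^\star}{v^\star}$, as well as the two middle inequalities in
\[
V_{\mu^\star}\ \le\ \sup_\pi J_{\mu^\star}(\pi,p^\star)\ \le\ \ip{\mu^\star}{v^\star}\ \le\ \inf_{p\in\PP(\mu^\star)}J_{\mu^\star}(\pi^\star,p)\ \le\ V_{\mu^\star}.
\]
The outer two hold by the definition of $V_{\mu^\star}$. All of these quantities are therefore equal, which gives Definition~\ref{def:mfe}(i) and (ii).
\end{proof}

\begin{remark}
The robust Bellman equation at $\mu^\star$ comes out as a by-product, since \eqref{eq:greedy} gives $v^\star(s)=\max_a\min_{P\in\PP(s,a,\mu^\star)}\ip{P}{c^\star_{s,a}}$. Also, \eqref{eq:saddle} holds against history-dependent policies and adversaries: in Step~3, condition on the whole history up to $s_t$ and apply \eqref{eq:onestep} to the choices made at that history.
\end{remark}

\begin{remark}
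The proof extends to $s$-rectangular uncertainty \citep{wiesemann}, which Assumption~\ref{ass:main} does not cover. There the tuple $(p_{s,a})_a$ ranges over a nonempty compact convex set $\PP(s,\mu)\subseteq\DS^{\mca}$ satisfying (a) and (b). Replace the kernel update in \eqref{eq:map} by
\[
(p^+_{s,a})_a:=\proj_{\PP(s,\mu)}\big((p_{s,a}-\pi_s(a)\,c_{s,a})_a\big).
\]
Lemma~\ref{lem:proj}(i) then gives the right-hand inequality of \eqref{eq:onestep} directly, and the rest of the proof is unchanged.
\end{remark}

\end{document}
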